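# The Complexity of Convex Problems in Optimal Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Introduction

Bismut [4] studied the minimization of

$$E\Big[\int_0^1L(x_t,v_t,H_t)\,dt+g(x_1)\Big],\qquad dx=v\,dt+H\,dw,\tag{0.1}$$

where $L$ and $g$ are convex and both the drift $v$ and the diffusion $H$ are controlled. His coextremality conditions are written along trajectories and need no grid in the state space. One may therefore ask whether convexity removes the exponential cost, in the dimension, of dynamic programming. We answer this question in the black-box model of Nemirovski and Yudin [16].

Let $x\in R^n$, and let $w$ have dimension $m$, with $1\le m\le n$. Suppose that $L$ and $g$ are deterministic and convex, that their gradients are $\kappa$-Lipschitz, and that $L$ is strongly convex in $(v,H)$ with modulus 1. The data are normalized as in Definition II-1. We prove that for $n$ large and $4\le\kappa\le n^c$, the number of evaluations of the data and their gradients that a randomized algorithm needs in the worst case to find the minimum within $1/n$ is

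$$n^{\Theta(\sqrt\kappa\,\log n)}.$$

Here $c>0$ and the constants in $\Theta$ are absolute. For fixed $\kappa\ge4$ the complexity is thus quasi-polynomial, and no algorithm is polynomial in both the dimension and the inverse accuracy, even when $m=1$. For $\kappa=n$ the complexity is at least $\exp(n^c)$.

For dynamic programming without convexity, exponential lower bounds go back to Chow and Tsitsiklis [6]. For semilinear heat equations with Lipschitz nonlinearity, where the diffusion is not controlled, multilevel Picard methods have polynomial cost [10]. The methods of [1, 2, 7] treat controlled diffusions, but without a bound of this kind. In convex multistage programming, the bounds of [14, 18] are exponential in the number of stages, and that of [13] is exponential in the dimension. Shapiro and Nemirovski [18] argued that multistage problems are intractable in general, and hardness is known at exponentially small accuracy [9]. We know of no earlier superpolynomial lower bound valid for all algorithms on well-conditioned problems at polynomially small accuracy.

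Our upper bound combines a variant of Krylov's regularization [12] with Nesterov's method [17]. The iterates are evaluated only where they are needed, an idea found in [11, 19].

Our lower bound borrows three devices: the tridiagonal quadratic of [16, 17], the concealment of an affine constraint behind a known wall [5, 15], and the nested secrets of recursive Fourier sampling [3, 8]. The new point is that a controlled diffusion links such secrets with almost no loss. The terminal value of a martingale and the list of its increments have the same $L^2$ norm, yet the first can carry far less information than the second.

The results concern queries, and not data given by explicit formulas. The difficult examples have degenerate diffusion, and no bound is imposed on their third derivatives.

## 1. Notations

$w$ is an $m$-dimensional Brownian motion on $[0,1]$, and $\{\mathscr F_t\}$ is its completed filtration.

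Matrices carry the Hilbert–Schmidt norm. We write $[x]=(1+|x|^2)^{1/2}$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A control is a progressively measurable process $u=(v,H)$ with values in $R^n\times R^{n\times m}$ such that $\|u\|^2=E\int_0^1|u_t|^2dt<\infty$. The initial state $x_0$ is given. $\Phi(u)$ is the cost (0.1), and $V=\inf\Phi$.

We use the following quantitative form of the sufficiency of coextremality [4, Theorem IV-2].

**Proposition I-1.** *Suppose that $\nabla L$ and $\nabla g$ are Lipschitz, and that $g$ and $L(x,u)-\sigma|u|^2/2$ are convex, with $\sigma>0$. For a control $u$ with state $x$, let $(p,H')$ be the square-integrable adapted solution of*

$$dp=\nabla_xL(x,u)\,dt+H'dw,\qquad p_1=-\nabla g(x_1).\tag{1.1}$$

*Put $\mathscr R(u)=\nabla_uL(x,u)-(p,H')$. Then*

$$\Phi(u)-\|\mathscr R(u)\|^2/(2\sigma)\le V\le\Phi(u).\tag{1.2}$$

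*There is a unique optimal control $u^*$, and $\|u^*-u\|\le2\|\mathscr R(u)\|/\sigma$.*

*Proof.* Equation (1.1) is solved by martingale representation. Let $u'$ be another control, with state $x'$. Convexity, and integration by parts in $E\langle p_1,x_1'-x_1\rangle$ [4, Proposition I-1], give

$$\Phi(u')\ge\Phi(u)+\langle\mathscr R(u),u'-u\rangle+\sigma\|u'-u\|^2/2.$$

Both estimates follow. The minimum exists and is unique because $\Phi$ is continuous and strongly convex. ∎

The pair $(p,H')$ depends linearly on the drift and the terminal value in (1.1). Its norm is at most $C$ times the sum of their $L^2$ norms.

## 2. The Problem of Computation

**Definition II-1.** $\mathscr P(n,m,\kappa)$ is the class of triples $(x_0,L,g)$ such that:

(a) $g$ and $L(x,u)-|u|^2/2$ are convex;

(b) $\nabla L$ and $\nabla g$ are $\kappa$-Lipschitz;

(c) $|x_0|$, $|\nabla L(0)|$ and $|\nabla g(0)|$ are at most 1.

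An algorithm knows $n,m,\kappa,x_0$ and the required accuracy $\varepsilon$. A query returns the value and the gradient of $L$ or $g$ at one point. The query points and the output are measurable functions of the previous answers and of an independent random element.

**Definition II-2.** $Q(n,m,\kappa,\varepsilon)$ is the least $Q$ for which some algorithm, on every problem of $\mathscr P(n,m,\kappa)$, makes at most $Q$ queries and returns $V$ within $\varepsilon$ with probability at least $2/3$.

We always assume that $n,m\ge1$, $\kappa\ge4$ and $0<\varepsilon\le1/2$.

**Theorem II-1.** *One has*

$$Q(n,m,\kappa,\varepsilon)\le(\kappa nm/\varepsilon)^{C\sqrt\kappa\log(\kappa/\varepsilon)}.\tag{2.1}$$

*The same bound holds for the number of real operations and random draws. The algorithm also yields a randomized step control of expected cost at most $V+\varepsilon$. Each value of this control is computed from the past increments of $w$ within the bound (2.1).*

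**Theorem II-2.** *Put $n_\varepsilon=\min(n,1/\varepsilon)$. If $n_\varepsilon\ge C$, then*

$$\log Q(n,m,\kappa,\varepsilon)\ge c\,\sqrt{\min(\kappa,n_\varepsilon^{\,c})}\;(\log n_\varepsilon)^2.\tag{2.2}$$

*This remains true if $L$ is given in advance and each query returns the germ of $g$ at the query point.*

**Corollary.** *If $n\ge C$, $m\le n$ and $4\le\kappa\le n^c$, then*

$$c\sqrt\kappa\,(\log n)^2\le\log Q(n,m,\kappa,1/n)\le C\sqrt\kappa\,(\log n)^2.$$

*Moreover, $Q(n,1,n,1/n)\ge\exp(n^c)$ for $n\ge C$.*

The corollary follows at once from the two theorems. Theorem II-1 is proved in Sections 3 and 4, and Theorem II-2 in Sections 5 and 6.

## 3. Discretization of Time

Let $h=1/N$ and $\Delta_i=w_{(i+1)h}-w_{ih}$. The discrete problem starting from $x$ at step $k$ is

$$x_{i+1}=x_i+hv_i+H_i\Delta_i,\qquad
\Phi_{k,x}(u)=E\Big[h\sum_{i=k}^{N-1}L(x_i,u_i)+g(x_N)\Big].$$

Here $u_i$ is a Borel function of $\Delta_k,\dots,\Delta_{i-1}$, and $\|u\|^2=h\sum E|u_i|^2$. Let $V_k(x)$ be the minimum.

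Since $\|x_i-x\|_2\le\sqrt2\|u\|$, the functional $\Phi_{k,x}$ has a $5\kappa$-Lipschitz gradient. It is strongly convex with modulus 1. With $\pi_i=\nabla g(x_N)+h\sum_{j\ge i}\nabla_xL(x_j,u_j)$, its gradient is

$$(\nabla\Phi_{k,x}(u))_i=\nabla_uL(x_i,u_i)+E\big[(\pi_{i+1},\,h^{-1}\pi_{i+1}\otimes\Delta_i)\,\big|\,\mathscr F_{ih}\big].\tag{3.1}$$

Evaluating this at $u=0$ shows that the optimum satisfies $\|u^*\|\le C\kappa[x]$, and $\|u^*\|\le C$ if $x=0$.

The function $V_k$ is convex. It is also an infimum of functions with Hessian at most $2\kappa I$, so $\nabla V_k$ exists and is $2\kappa$-Lipschitz. At the optimum,

$$\nabla V_k(x)=E\pi_k,\qquad|\nabla V_k(x)|\le C\kappa[x],\qquad|u_i^*|\le C\kappa[x_i].\tag{3.2}$$

For the last bound, note that $u_i^*$ minimizes $u\mapsto hL(x_i,u)+EV_{i+1}(x_i+hv+H\Delta_i)$, with $x_i$ held fixed. This function has modulus of convexity $h$, and its gradient at 0 has norm at most $C\kappa h[x_i]$.

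**Proposition III-1.** $|V_0(x_0)-V|\le(\kappa n)^Ch^{1/3}$.

*Proof.* We write $B$ for quantities bounded by $(\kappa n)^C$. For any control,

$$\int_0^1\|x_t-x_{h\lfloor t/h\rfloor}\|_2^2\,dt\le Ch\|u\|^2.\tag{3.3}$$

The continuous and discrete costs of a step control therefore differ by at most $C\kappa\sqrt h(1+\|u\|^2)$. This gives $V\le V_0(x_0)+B\sqrt h$.

For the converse we average over affine maps. This avoids higher moments of the state, for which the usual bounds are exponential in $\kappa$. Let $\Gamma\in R^{n\times n}$ and $G\in R^n$ have independent standard Gaussian entries. For $0<\delta\le1$, put

$$\varphi_k(x)=EV_k(x+\delta\Gamma x+\delta G)=EV_k(x+\delta[x]G).$$

By the first expression, $\varphi_k$ is convex, $|\nabla\varphi_k(x)|\le B[x]$, and $|D^2\varphi_k|\le B$.

The function $F(x,s)=EV_k(x+sG)$ satisfies $|\partial_sF|\le Bs$ and $|D^2F|\le B$. Placing a third derivative on the Gaussian kernel gives $|D^3F|\le B/s$. By the chain rule, $|D^3\varphi_k(x)|\le B/(\delta[x])$. Hence

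$$|D^2\varphi_k(x')-D^2\varphi_k(x)|\le\frac{B|x'-x|}{\delta[x]}.\tag{3.4}$$

When $|x'-x|>[x]/2$, this follows instead from the bound on $D^2\varphi_k$.

Define

$$\mathscr H_k(x)=\min_u\Big\{L(x,u)+\langle\nabla\varphi_k(x),v\rangle+\tfrac12\langle H,D^2\varphi_k(x)H\rangle\Big\}.$$

The minimizer has norm at most $B[x]$. By (3.4),

$$|\mathscr H_k(x')-\mathscr H_k(x)|\le B\delta^{-1}([x]+[x'])|x'-x|.\tag{3.5}$$

Write the dynamic programming inequality for $V_k$ at the point $x+\delta\Gamma x+\delta G$, with the control $(I+\delta\Gamma)u$. Taking expectations gives

$$\varphi_k(x)\le hL(x,u)+E\varphi_{k+1}(x+hv+H\Delta_k)+\tfrac12h\kappa n\delta^2([x]^2+|u|^2).$$

Choose for $u$ the minimizer defining $\mathscr H_{k+1}(x)$. Taylor's formula and (3.4) yield

$$\varphi_k(x)\le\varphi_{k+1}(x)+h\mathscr H_{k+1}(x)+Bh(\delta^2+\sqrt h/\delta)[x]^2.\tag{3.6}$$

Now let $(x,u)$ be optimal in continuous time. Proposition I-1 gives $\|u\|\le B$. By Itô's formula,

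$$E\varphi_{k+1}(x_{(k+1)h})+E\int_{kh}^{(k+1)h}L\,dt\ \ge\ E\varphi_{k+1}(x_{kh})+E\int_{kh}^{(k+1)h}\mathscr H_{k+1}(x_t)\,dt.$$

Sum over $k$, using (3.3), (3.5) and (3.6). Since $V_0\le\varphi_0$ and $\varphi_N(x)\le g(x)+B\delta^2[x]^2$, we obtain

$$V_0(x_0)\le V+B(\delta^2+\sqrt h/\delta).$$

Take $\delta=h^{1/6}$. ∎

## 4. A Gradient Method along Simulated Trajectories

### A. The Iteration

Fix $(k,x)$, and write $\Psi=\Phi_{k,x}$ and $q=(5\kappa)^{-1/2}$.

To estimate $\nabla\Psi(u)$, draw $M$ independent sequences of Gaussian increments. Given a step $i$ and a past $(\Delta_k,\dots,\Delta_{i-1})$, continue this past with each of the $M$ sequences. Replace the conditional expectation in (3.1) by the average over these continuations. In the factor $h^{-1}\Delta_i$, replace $\Delta_i$ by $\Delta_i1_{\{|\Delta_i|\le M^{1/4}\}}$. The same $M$ sequences serve for all steps and all pasts. Call the result $\widehat G(u)$.

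At step $i$, the variance and the squared bias, integrated over the past, are at most

$$M^{-1}(1+N^2M^{1/2})E|\pi_{i+1}|^2\qquad\text{and}\qquad3m^2M^{-1/2}E|\pi_{i+1}|^2$$

respectively. The second bound follows from the Cauchy–Schwarz inequality and $E|\Delta_i|^4\le3m^2h^2$. Thus

$$E\|\widehat G(u)-\nabla\Psi(u)\|^2\le\delta^2([x]^2+\|u\|^2),\qquad\delta^2=C\kappa^2m^2N^2M^{-1/2}.\tag{4.1}$$

Start from $u^0=\bar u^0=0$. With new samples at each iteration, put

$$\tilde u^j=\frac{u^j+q\bar u^j}{1+q},\qquad
u^{j+1}=\tilde u^j-q^2\widehat G(\tilde u^j),\qquad
\bar u^{j+1}=(1-q)\bar u^j+q\tilde u^j-q\widehat G(\tilde u^j).$$

**Proposition IV-1.** *Let $0<\varepsilon_1\le1/2$. One can choose $J\le C\sqrt\kappa\log(\kappa/\varepsilon_1)$ and $\varepsilon_1^{-2}\le M\le(\kappa mN/\varepsilon_1)^C$, independently of $(k,x)$, so that*

$$\tfrac12E\|u^J-u^*\|^2\le E\Psi(u^J)-V_k(x)\le\varepsilon_1^2[x]^2.$$

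*The value of $u^J$ at one step and one past is computed with at most $(3MN)^J$ queries.*

*Proof.* Let $\mathscr E_j=\Psi(u^j)-\Psi(u^*)+\frac12\|\bar u^j-u^*\|^2$. Consider first an iteration made with the exact gradient $G=\nabla\Psi(\tilde u^j)$. Then $\Psi(u^{j+1})\le\Psi(\tilde u^j)-q^2\|G\|^2/2$. Expand $\|\bar u^{j+1}-u^*\|^2$, and use the identity $q(\bar u^j-\tilde u^j)=\tilde u^j-u^j$ and the convexity of the squared norm. This gives

$$\begin{aligned}
\mathscr E_{j+1}\le{}&(1-q)\Big[\Psi(\tilde u^j)+\langle G,u^j-\tilde u^j\rangle-\Psi(u^*)+\tfrac12\|\bar u^j-u^*\|^2\Big]\\
&+q\Big[\Psi(\tilde u^j)+\langle G,u^*-\tilde u^j\rangle+\tfrac12\|\tilde u^j-u^*\|^2-\Psi(u^*)\Big]\le(1-q)\mathscr E_j.
\end{aligned}$$

The function $(\Psi-\Psi(u^*))^{1/2}$ is $(5\kappa/2)^{1/2}$-Lipschitz. An error $e$ in the gradient therefore changes $\mathscr E_{j+1}^{1/2}$ by at most $q\|e\|$. Also $\|\tilde u^j-u^*\|^2\le2\mathscr E_j$. With $r_j=(E\mathscr E_j)^{1/2}$, (4.1) gives

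$$r_{j+1}\le(1-q/2)r_j+Cq\delta(\kappa[x]+r_j),\qquad r_0\le C\kappa^{3/2}[x].$$

Choose $M$ so that $\delta\le c\varepsilon_1/\kappa$. The first assertion follows.

One value of $(u^{j+1},\bar u^{j+1})$ needs at most $MN$ values of $(u^j,\bar u^j)$ and $2MN$ further queries. The count follows by induction. ∎

By (3.2), averaging $\pi_k$ over $M$ new trajectories controlled by $u^J$ estimates $\nabla V_k(x)$. The root mean square error is at most $\kappa^C\varepsilon_1[x]$.

### B. Computation of the Value

We have no bound polynomial in $\kappa$ on the variance of the total cost. We therefore compute the value over short intervals.

*Proof of Theorem II-1.* Choose $N\le(\kappa n/\varepsilon)^C$, a multiple of $\lceil\kappa^2\rceil$, so that the discretization errors of Section 3 are at most $\varepsilon/4$. Divide the steps into $\lceil\kappa^2\rceil$ equal blocks.

Let $k<k'$ be the ends of a block, and let $(x_i,u_i)$ be optimal from $(k,x_0)$. Let $s$ be independent and uniform on $[0,1]$. By dynamic programming, $V_k(x_0)-V_{k'}(x_0)=E\,\Xi$, where

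$$\Xi=h\sum_{k\le i<k'}L(x_i,u_i)+\big\langle\nabla V_{k'}(x_0+s(x_{k'}-x_0)),\,x_{k'}-x_0\big\rangle.$$

By (3.2), $E([x_{i+1}]^4)\le(1+C\kappa^2h)E([x_i]^4)$. These moments are bounded by $C$ within the block, so $\operatorname{Var}\Xi\le\kappa^C$.

Replace the optimal control by $u^J$, and $\nabla V_{k'}$ by its estimate from an independent run. This changes $\Xi$ by at most $\kappa^C\varepsilon_1$ in $L^1$. An average of $M$ samples then estimates $E\,\Xi$ with mean absolute error at most $\kappa^C\varepsilon_1$.

Add the estimates of all the blocks to $g(x_0)=V_N(x_0)$, and take $\varepsilon_1=\varepsilon\kappa^{-C}$. By Markov's inequality, the result is within $\varepsilon/2$ of $V_0(x_0)$ with probability at least $2/3$. There are at most $(3MN)^{J+C}$ queries, and at most $Cnm$ times as many other operations. This proves (2.1).

For the last assertion, use the control $u^J$ starting from $(0,x_0)$. ∎

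## 5. A Family of Difficult Problems

From now on $m=1$, and $N$ is a large integer unrelated to the preceding sections. We suppose that $4\le\kappa\le N^{1/40}$ and put

$$\lambda=\frac{\kappa-3}2,\qquad\mu=1+\lambda,\qquad\gamma=\Big(\frac2\lambda+\frac2\mu\Big)^{-1},$$

$$\rho=N^{-1/8},\qquad r=N^3,\qquad D=\Big\lfloor\frac{\sqrt\gamma\log N}{200}\Big\rfloor.$$

Then $\lambda\ge1/2$, $\kappa/32\le\gamma\le\lambda/2$, and

$$\lambda D\rho\le N^{-7/80}\log N.\tag{5.1}$$

The problem will behave like a chain of $2D$ elastically coupled points, pulled at one end. The other end is attached or free according to a hidden bit $\iota\in\{0,1\}$. The value will reveal this bit.

### A. Stopped Random Walks

Let $\Sigma=\{-1,1\}^{r\times N}$. Read row $i$ of $s\in\Sigma$ as the steps of a walk from 0, stopped when it reaches $-1$ or after $N$ steps. Let $\tau_i$ be the number of steps taken. Put $Z^2=rE\tau_1$, where $s$ is uniform, and define

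$$X_{ij}(s)=Z^{-1}s_{ij}1_{\{j\le\tau_i\}},\qquad Y_i(s)=\sum_jX_{ij}(s).$$

For a vector $\xi$, write $\widehat\xi=\xi/\max(|\xi|,1/2)$. Then $|\widehat\xi|\le1$ and $|\widehat\xi-\xi|\le\big||\xi|-1\big|$.

Let $\mathbb B$ be the closed unit ball of $R^{r\times N}$, and let

$$W=\{\eta\in R^r:|\eta|\le1,\ |\eta_-|\le\rho\},$$

where $\eta_-$ is the negative part of $\eta$. This set is closed and convex, and

$$\langle\eta,\eta'\rangle\ge-2\rho\qquad\text{for }\eta,\eta'\in W.\tag{5.2}$$

**Proposition V-1.** *Let $s$ be uniform on $\Sigma$.*

(a) *$E|X|^2=E|Y|^2=1$, and $E(|X|-1)^2$ and $E(|Y|-1)^2$ are at most $1/N$.*

(b) *$\widehat Y$ takes at most $(N+2)^r$ values, all in $W$.*

(c) *For each $\xi\in\mathbb B$, $P(\langle\widehat X,\xi\rangle\ge\rho)\le\exp(-crN^{1/4})$.*

*Proof.* The walk survives $j$ steps with probability at least $c/\sqrt j$. Hence $Z^2\ge cr\sqrt N$.

Each of $Z^2|X|^2$ and $Z^2|Y|^2$ is a sum of $r$ independent variables with values in $[0,N^2]$ and mean $E\tau_1$. Thus $|X|^2$ and $|Y|^2$ have mean 1 and variance at most $N^2/Z^2\le1/N$. This gives (a).

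Each $ZY_i$ lies in $\{-1,\dots,N\}$, so $|\widehat Y_-|\le2\sqrt r/Z\le\rho$. This gives (b).

In lexicographic order, the $X_{ij}$ are martingale differences bounded by $1/Z$. The event in (c) implies $\langle X,\xi\rangle\ge\rho/2$. By Azuma's inequality, its probability is at most $\exp(-\rho^2Z^2/8)$. ∎

### B. A Tree of Convex Sets

A node of level $l$ is a word of length $l$ over $\Sigma$, with $0\le l\le D$. Each node $\nu$ of level less than $D$ receives a *key* $s_\nu\in\Sigma$. In this section the keys are arbitrary.

For $z=(z^0,\dots,z^{D-1})\in\Sigma^D$, let $\nu_l$ be its prefix of length $l$. With products taken coordinatewise, put

$$X^l=X(s_{\nu_l}z^l),\qquad Y^l=Y(s_{\nu_l}z^l),\qquad0\le l<D.$$

The *label* of $\nu_{l+1}$ is $\widehat Y^l$. The label of the root is $\iota$.

Let $y=(\xi^l,\eta^l)_{0\le l<D}$, with $\xi^l\in R^{r\times N}$ and $\eta^l\in R^r$. Define $\mathscr C(z)$ by the conditions

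$$\begin{aligned}
&\xi^0\in\mathbb B,\qquad\iota\langle\widehat X^0,\xi^0\rangle\le\rho,\\
&(\xi^l,\eta^{l-1})\in\mathbb B\times W,\qquad\langle\widehat X^l,\xi^l\rangle-\langle\widehat Y^{l-1},\eta^{l-1}\rangle\le3\rho\qquad(0<l<D),\\
&\eta^{D-1}=\widehat Y^{D-1}.
\end{aligned}\tag{5.3}$$

This is a product of $D+1$ nonempty closed convex sets. Given $z$, the factor of level $l$ depends only on the key and the label of $\nu_l$.

### C. The Data

We use three parameters $R=N^{A_1}$, $\omega=N^{-A_2}$ and $b=N^{-A_3}$. The absolute exponents $A_1,A_2,A_3$ are chosen large, in this order. We put $a=b^{3/2}$.

Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and

$$\psi'(t)=t\quad(t\le R),\qquad\psi'(t)=\big(R-(t-R)/N\big)_+\quad(t>R).$$

Both $\psi$ and $\psi'$ are bounded by $N^C$. For any nonempty closed convex set $\mathscr C$,

$$-N^{-1}I\le D^2\,\psi(\operatorname{dist}(\cdot,\mathscr C))\le I.\tag{5.4}$$

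The upper bound holds because this function is an infimum of translates of $\psi(|\cdot|)$. For the lower bound, $\psi(t)+t^2/(2N)$ is convex and nondecreasing, while $\operatorname{dist}(\cdot,\mathscr C)$ and $|\cdot|^2-\operatorname{dist}(\cdot,\mathscr C)^2$ are convex. In particular, the function in (5.4) has a Lipschitz gradient.

Order the triples $k=(l,i,j)$ lexicographically, where $0\le l<D$, $1\le i\le r$ and $1\le j\le N$. Divide $[0,\rho^2]$ into equal consecutive intervals $I_k$. We write $\xi_k=\xi^l_{ij}$ and $\eta_k=\eta^l_i$. Choose the following smooth functions.

* $\beta_k$ and $\chi_k$ map $R$ to $[0,1]$ and are supported inside $\{e^{-t}:t\in I_k\}$. Moreover, $\beta_k(e^{-t})=1$ on the middle third of $I_k$, and $\chi_k=1$ on the support of $\beta_k$.
* $\chi:R^{DrN}\to[0,1]$ vanishes if some coordinate has modulus at most $\omega$. It equals 1 if all coordinates have modulus at least $2\omega$.
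* $\phi:R\to R$ is a fixed function, bounded together with its derivative, such that $\phi(t)=t$ on $[-1,1]$ and $|\phi''|\le1/10$.

The first two derivatives of $\beta_k,\chi_k,\chi$ can be bounded by $N^C$.

The state is $x=(\theta,\zeta,y)$, with $\theta\in R$ and $\zeta\in R^{DrN}$, and $x_0=(1,0,0)$. The coordinate $\theta$ will serve as a clock and $\zeta$ as a record of the noise. Define

$$\begin{aligned}
L={}&\tfrac12\big(\theta^2+|\zeta|^2+|v^\theta|^2+|v^\zeta|^2+\mu|v^y|^2+|H|^2\big)
-2b^2\sum_k\theta\beta_k(\theta)\,\phi(H^{\zeta_k}/b)\\
&+a^2\gamma\sum_k\chi_k(\theta)\,\psi\big(|H^{\xi_k}-H^{\eta_k}|/a\big),\\[4pt]
g={}&\tfrac12\big(\theta^2+|\zeta|^2+\rho|y|^2\big)
+a^2\lambda\,\chi(\zeta/b)\,\psi\big(\operatorname{dist}(y/a,\mathscr C(\operatorname{sign}\zeta))\big).
\end{aligned}\tag{5.5}$$

The last term is zero near every point where a coordinate of $\zeta$ vanishes. Only $g$ depends on the keys and on $\iota$. The dimension $n$ is at most $N^5$.

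**Proposition V-2.** *$(x_0,2L,2g)$ belongs to $\mathscr P(n,1,\kappa)$.*

*Proof.* For each $\theta$, at most one index $k$ contributes to $L$. The Hessian in $H$ of the first sum has norm at most $1/5$. By (5.4), that of the second sum lies between $-2\gamma N^{-1}I$ and $\lambda I$. The blocks of these Hessians that involve $\theta$ are bounded by $bN^C$. Thus, for $A_3$ large, the Hessian of $L$ in $(\theta,\zeta,v,H)$ lies between $\frac12I$ and $(\frac32+\lambda)I$. Also, $L$ does not depend on $y$.

The Hessian in $y$ of the last term of $g$ lies between $-\lambda N^{-1}I$ and $\lambda I$. Its other blocks are bounded by $(a/b)N^C=\sqrt b\,N^C$, which is at most $\rho/4$ for $A_3$ large. Hence $0\le D^2g\le(\frac32+\lambda)I$.

Finally, both gradients vanish at 0, and $3+2\lambda=\kappa$. ∎

### D. The Value

Define $\vartheta>0$ by $2\sinh(\vartheta/2)=\gamma^{-1/2}$. Let $F=\cosh$ if $\iota=0$ and $F=\sinh$ if $\iota=1$. Put

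$$\alpha_i=\frac{F((i-\frac12)\vartheta)}{F(2D\vartheta)\cosh(\vartheta/2)}\quad(0\le i\le2D+1),\qquad f_i=\gamma(\alpha_{i+1}-\alpha_i)\quad(0\le i\le2D).$$

These are the displacements and the tensions of the chain. They satisfy

$$f_i-f_{i-1}=\alpha_i,\qquad\alpha_0=(-1)^\iota\alpha_1,\qquad\alpha_{2D}+\alpha_{2D+1}=2.\tag{5.6}$$

Moreover, $0\le\alpha_1\le\dots\le\alpha_{2D}\le1$ and $0\le f_i\le\lambda$. Summation by parts gives

$$U_\iota:=\frac12\sum_{i=1}^{2D}\alpha_i^2+\frac1{2\gamma}\sum_{i=1}^{2D-1}f_i^2+\frac{f_0^2+f_{2D}^2}{4\gamma}=\frac{f_{2D}}2.\tag{5.7}$$

Thus $U_0=\gamma\tanh(\vartheta/2)\tanh(2D\vartheta)$ and $U_1=\gamma\tanh(\vartheta/2)\coth(2D\vartheta)$. Since $\gamma\ge1/8$ and $\vartheta\le\gamma^{-1/2}$,

$$U_1-U_0\ge\frac{4\gamma}{\sqrt{4\gamma+1}}\,e^{-4D\vartheta}\ge\tfrac13N^{-1/50}.\tag{5.8}$$

**Proposition V-3.** *There is a number $V_*$, independent of the keys and of $\iota$, such that the value of the problem (5.5) satisfies*

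$$|V-V_*-a^2U_\iota|\le Ca^2\lambda D\rho.$$

*Proof.* We construct a control that is nearly coextremal with its adjoint process, and apply Proposition I-1.

*Step 1. The clock and the record.* Take

$$v^\theta=-\theta,\qquad H^\theta=0,\qquad v^\zeta=-\zeta,\qquad H^{\zeta_k}=b\theta\beta_k(\theta).$$

Then $\theta_t=e^{-t}$ and $\zeta_k(1)=be^{-1}\int\beta_k(e^{-t})\,dw_t$. Let $V_*$ be the expected cost of the terms of (5.5) that do not involve $y$, $v^y$ or $H^y$.

The signs $z_k$ of the $\zeta_k(1)$ are independent and uniform. Write $z_k=\int_{I_k}\sigma_k\,dw$. The process $\sigma_k$ depends only on the increments of $w$ in $I_k$, and vanishes where $\beta_k(e^{-t})=0$. For $A_1$ large,

$$E\int\sigma_k^2\,1_{\{|\sigma_k|>R\}}\,dt\le\rho^2.\tag{5.9}$$

To see this, approximate $z_k$ within $\rho/2$ in $L^2$ by a $4\rho^{-2}$-Lipschitz function of the normalized Gaussian variable $\zeta_k(1)/\|\zeta_k(1)\|_2$. By Clark's formula, the integrand $\sigma_k'$ of the approximation is bounded by $N^C$, which we may assume to be at most $R/2$. On $\{|\sigma_k|>R\}$ we then have $|\sigma_k|\le2|\sigma_k-\sigma_k'|$, and (5.9) follows.

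*Step 2. The control of $y$.* Evaluate $X^l$ and $Y^l$ at the random word $z=(z_k)$. Given the earlier levels, $s_{\nu_l}z^l$ is uniform, so Proposition V-1 applies. For $k=(l,i,j)$ we have $X^l_{ij}=d_kz_k$, where $d_k$ is known at the beginning of $I_k$. Also $|d_k|\le1$, and the sum of $Ed_k^2$ over one level is 1.

On $I_k$, take

$$H^{\xi_k}=a\,\alpha_{2l+1}d_k\sigma_k,\qquad H^{\eta_k}=a\,\alpha_{2l+2}d_k\sigma_k.$$

On $(\rho^2,1]$, take

$$v^{\xi^l}=-af_{2l}X^l/\mu,\qquad v^{\eta^l}=af_{2l+2}Y^l/\mu.$$

All other components of $(v^y,H^y)$ are zero. For $0\le l\le D$, put

$$\alpha_l^+=\alpha_{2l+1}-f_{2l}/\mu,\qquad\alpha_l^-=\alpha_{2l}+f_{2l}/\mu.$$

By the definition of $\gamma$, $\alpha_l^+-\alpha_l^-=2f_{2l}/\lambda$. At time 1,

$$\xi^l/a=(\alpha_l^++O(\rho^2))X^l,\qquad\eta^{l-1}/a=(\alpha_l^-+O(\rho^2))Y^{l-1}.$$

*Step 3. The terminal gradient.* Let $\bar y=y_1/a$, and let $\Pi$ be the projection on $\mathscr C(z)$. Put

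$$G=\lambda(\bar y-\Pi\bar y),\qquad G^*=(f_{2l}X^l,\,-f_{2l+2}Y^l)_{0\le l<D}.$$

By (5.7), $\|G^*\|_2^2\le4\gamma U_\iota\le\lambda^2$. We claim that

$$\|G-G^*\|_2\le C\lambda D\rho.\tag{5.10}$$

Consider a factor of level $l$ with $0<l<D$. Suppose first that $|X^l|\ge1/2$ and $|Y^{l-1}|\ge1/2$, so that $\widehat X^l$ and $\widehat Y^{l-1}$ are unit vectors. Projecting $(\alpha_l^+\widehat X^l,\alpha_l^-\widehat Y^{l-1})$ on the half-space in (5.3) subtracts from it the vector

$$(f_{2l}/\lambda-3\rho/2)_+\,(\widehat X^l,-\widehat Y^{l-1}).$$

The two resulting coefficients lie in $[\alpha_l^-,\alpha_l^+]\subset[0,1]$. The projected point is therefore in $\mathbb B\times W$, and it is the projection on the whole factor.

At level 0, when $|X^0|\ge1/2$, the vector subtracted from $\alpha_0^+\widehat X^0$ is $(f_0/\lambda-\rho)_+\widehat X^0$. Indeed, $\alpha_0^+=f_0/\lambda$ if $\iota=1$, and $f_0=0$ if $\iota=0$. At level $D$ we have $\alpha_D^-=1-f_{2D}/\lambda$, so the vector subtracted from $\alpha_D^-\widehat Y^{D-1}$ is $-(f_{2D}/\lambda)\widehat Y^{D-1}$.

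Let $\Delta=\sum_l\big(\big||X^l|-1\big|+\big||Y^l|-1\big|\big)$. Since $I-\Pi$ is 1-Lipschitz on each factor, we obtain

$$|G-G^*|\le C\lambda(D\rho+\Delta).$$

This also covers the factors for which one of the norms is below $1/2$. Each such factor contributes at least $1/2$ to $\Delta$, and every factor meets the unit ball. By Proposition V-1(a), $\|\Delta\|_2\le2DN^{-1/2}$. This proves (5.10).

Both $\bar y$ and $G$ are bounded by $N^C$, with $C$ independent of the $A_i$. For $A_1$ large, $\psi$ is thus in its quadratic range at $\operatorname{dist}(\bar y,\mathscr C(z))$. Moreover, $P(\chi(\zeta(1)/b)\ne1)\le N^C\omega$. Choose $A_2$ so that the cutoff $\chi$ changes $\nabla_yg$ by at most $a\rho$ in $L^2$, and $g$ by at most $a^2\rho$ in $L^1$. Since $E|\bar y|^2\le CD$, we conclude that

$$\|\nabla_yg(x_1)-aG^*\|_2\le Ca\lambda D\rho.\tag{5.11}$$

Because $\frac\lambda2\operatorname{dist}(\bar y,\mathscr C(z))^2=|G|^2/(2\lambda)$, the terms of $g$ involving $y$ have expectation

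$$a^2\|G^*\|_2^2/(2\lambda)+O(a^2\lambda D\rho).\tag{5.12}$$

*Step 4. The residual.* In the coordinates $(\theta,\zeta)$, first keep only the quadratic terms of $L$ and $g$ in (1.1). The solution is then $p=-(\theta,\zeta)$, $H'=-(H^\theta,H^\zeta)$. It equals the corresponding components of $\nabla_uL$, because $\phi'=1$ on $[-1,1]$. The omitted terms are bounded by $(b^2+a^2/b)N^C=2a\sqrt b\,N^C$. This is at most $a\rho$ for $A_3$ large.

In the coordinates $y$, replace $\nabla_yg(x_1)$ by $aG^*$, at the cost (5.11). Then $p_t=-aE[G^*\mid\mathscr F_t]$. The drift residual $\mu v^y-p$ vanishes after time $\rho^2$, and its norm is at most $a\lambda\rho$.

If $\psi(t)$ were equal to $t^2/2$ for all $t$, the only diffusion residuals on $I_k$ would be

$$ad_k\sigma_k(\alpha_{2l+1}-f_{2l+1}+f_{2l})\qquad\text{and}\qquad ad_k\sigma_k(\alpha_{2l+2}+f_{2l+1}-f_{2l+2}).$$

Both vanish by (5.6). By (5.9) and the independence of $d_k$ and $\sigma_k$, the truncation of $\psi$ changes the residual by at most $Ca\lambda\sqrt D\rho$. It changes the cost by at most $Ca^2\lambda D\rho^2$. Altogether,

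$$\|\mathscr R(u)\|\le Ca\lambda D\rho.\tag{5.13}$$

*Step 5. The cost.* Up to the truncation error, the running cost of $(v^y,H^y)$ is

$$a^2\Big[\frac12\sum_{i=1}^{2D}\alpha_i^2+\frac1{2\gamma}\sum_{l<D}f_{2l+1}^2+\frac{1-\rho^2}{2\mu}\|G^*\|_2^2\Big].$$

We have $\|G^*\|_2^2=\sum_{l<D}(f_{2l}^2+f_{2l+2}^2)$ and $\frac1{2\lambda}+\frac1{2\mu}=\frac1{4\gamma}$. Adding (5.12) and comparing with (5.7) gives

$$\Phi(u)=V_*+a^2U_\iota+O(a^2\lambda D\rho).$$

The proposition follows from (5.13), (5.1), and (1.2) with $\sigma=1/2$. ∎

By (5.1), $\lambda D\rho$ is negligible compared with the gap (5.8). Hence, **whatever the keys, the values for $\iota=0$ and $\iota=1$ differ by at least $N^{-C}$.**

## 6. Counting the Queries

We now draw the keys independently and uniformly, and put $K=\lfloor N^{1/8}\rfloor$.

Consider a query of $g$ at the point $(\theta,\zeta,ay)$, with $y=(\xi^l,\eta^l)$. If a coordinate of $\zeta$ vanishes, the germ of $g$ there is known in advance. Otherwise, let $z=\operatorname{sign}\zeta$. We say that the query *passes through* the nodes $\nu_0,\dots,\nu_D$. It always *opens* the leaf $\nu_D$. For $l<D$, it opens $\nu_l$ if

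$$\langle\widehat X^l,\Pi_{\mathbb B}\,\xi^l\rangle\ge\rho,\tag{6.1}$$

where $\Pi_{\mathbb B}$ is the projection on $\mathbb B$. Given the query, this condition depends only on the key of $\nu_l$.

Suppose that $0<l<D$ and that the query does not open $\nu_l$. By (5.2), the projection of $(\xi^l,\eta^{l-1})$ on $\mathbb B\times W$ satisfies the affine constraint in (5.3) strictly. Near the query point, the distance to this factor is therefore the distance to the known set $\mathbb B\times W$. The same holds at the root, with $\mathbb B$. This is why the walks are stopped at $-1$: the constraint cannot be exposed by a choice of $\eta^{l-1}$.

It follows that the germ of $g$ is determined by the list of the nodes that the query opens, together with their keys and labels. We may suppose that the algorithm receives this information as its answer.

**Proposition VI-1.** *For either value of $\iota$, an algorithm making at most $Q<K^D$ queries opens the root with probability less than $1/3$.*

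*Proof.* Call the first opening of a node of level less than $D$ *premature* if fewer than $K$ of its children were opened by earlier queries. If no opening is premature, opening the root requires $K^D$ distinct opened leaves. Each query opens at most one leaf. It is therefore enough to bound the probability of a premature opening.

Fix a node $\nu$ of level less than $D$. Condition on the random element of the algorithm and on all the keys except $s_\nu$. Until a query passes through $\nu$, the run does not depend on $s_\nu$. The event $\mathscr A_\nu$ that some query passes through $\nu$ is thus decided by the conditioning.

Until $\nu$ is opened, the answers depend on $s_\nu$ only through the labels of its opened children. As long as fewer than $K$ children are open, the next query is determined by its rank and by the sequence of these labels, in their order of appearance. By Proposition V-1(b), this query belongs to a set of at most $Q(N+2)^{rK}$ queries, and this set does not depend on $s_\nu$.

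By Proposition V-1(c), each fixed query opens $\nu$ with probability at most $\exp(-crN^{1/4})$. Therefore

$$P(\nu\text{ is opened prematurely})\le P(\mathscr A_\nu)\,Q(N+2)^{rK}\exp(-crN^{1/4}).$$

Since $\sum_\nu P(\mathscr A_\nu)\le QD$, the probability of some premature opening is at most

$$Q^2D\exp\big(rN^{1/8}\log(N+2)-crN^{1/4}\big).$$

We have $\log Q\le D\log N\le r$, so this tends to 0 as $N\to\infty$. ∎

*Proof of Theorem II-2.* Let $N=\lfloor n_\varepsilon^{\,c}\rfloor$. Choose $c$ so small that $N^5\le n$ and that the gap found in Section 5 exceeds $2\varepsilon$. The classes increase with $\kappa$, so we may replace $\kappa$ by $\min(\kappa,N^{1/40})$.

To reach the dimensions $n$ and $m$, add unused coordinates, and add to $L$ half the squared norm of the new components of the control. The control of Proposition V-3, extended by zero, has the same cost and the same residual. The estimate of the value is thus unchanged, and the problems $(x_0,2L,2g)$ belong to $\mathscr P(n,m,\kappa)$.

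Suppose that an algorithm makes fewer than $K^D$ queries. Run it for $\iota=0$ and for $\iota=1$, with the same keys and the same random element. If the root is not opened, the two outputs coincide, and at most one of them is correct. By Proposition VI-1, the two probabilities of success have a sum less than $4/3$. For some choice of the keys and of $\iota$, the algorithm therefore succeeds with probability less than $2/3$.

Consequently

$$\log Q(n,m,\kappa,\varepsilon)\ge D\log K\ge c\sqrt{\min(\kappa,N^{1/40})}\,(\log N)^2,$$

which gives (2.2). ∎

### Relation with the Dynamic Programming Equation

The dynamic programming equation of (0.1) is

$$\partial_tV+\min_{v,H}\Big\{L(x,v,H)+\langle\nabla V,v\rangle+\tfrac12\langle H,D^2V\,H\rangle\Big\}=0,\qquad V(1,\cdot)=g.$$

It is fully nonlinear and may be degenerate. Theorem II-1 evaluates the value function at one point, at a cost polynomial in $n$ and $m$ when $\kappa$ and $\varepsilon$ are fixed.

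Theorem II-2 shows that a bound polynomial in both $n$ and $1/\varepsilon$, such as that of [10] for semilinear equations, cannot hold on the class $\mathscr P(n,1,4)$. This applies to every method that accesses the data through evaluations, including the training of a neural network on simulated trajectories. We have not determined whether dimension-free bounds on third derivatives, or uniform ellipticity, restore polynomial complexity.

## References

1. L. A. Abbas-Turki, J.-F. Chassagneux, J.-P. Lemor, G. Loeper and S. Sananes, Stochastic policy gradient methods in the uncertain volatility model, arXiv:2605.06670 (2026).
2. C. Beck, W. E and A. Jentzen, Machine learning approximation algorithms for high-dimensional fully nonlinear partial differential equations and second-order backward stochastic differential equations, *J. Nonlinear Sci.* **29** (2019).
3. E. Bernstein and U. Vazirani, Quantum complexity theory, *SIAM J. Comput.* **26** (1997).
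4. J.-M. Bismut, Conjugate convex functions in optimal stochastic control, *J. Math. Anal. Appl.* **44** (1973), 384–404.
5. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *Advances in Neural Information Processing Systems* **32** (2019).
6. C.-S. Chow and J. N. Tsitsiklis, The complexity of dynamic programming, *J. Complexity* **5** (1989).
7. A. Fahim, N. Touzi and X. Warin, A probabilistic numerical method for fully nonlinear parabolic PDEs, *Ann. Appl. Probab.* **21** (2011).
8. S. Hallgren and A. W. Harrow, Superpolynomial speedups based on almost any quantum circuit, *Proceedings of ICALP* (2008).
9. G. A. Hanasusanto, D. Kuhn and W. Wiesemann, A comment on "Computational complexity of stochastic programming problems", *Math. Program.* **159** (2016).
10. M. Hutzenthaler, A. Jentzen and T. Kruse, Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities, *Found. Comput. Math.* **22** (2022).
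11. M. Kearns, Y. Mansour and A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Machine Learning* **49** (2002).
12. N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electron. J. Probab.* **4** (1999).
13. G. Lan, Complexity of stochastic dual dynamic programming, *Math. Program.* **191** (2022).
14. G. Lan and Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization, *Math. Program.* **187** (2021).
15. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* **10** (1994).
16. A. Nemirovski and D. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, 1983.
17. Yu. Nesterov, "Introductory Lectures on Convex Optimization," Kluwer, 2004.
18. A. Shapiro and A. Nemirovski, On complexity of stochastic programming problems, in "Continuous Optimization," Springer, 2005.
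19. J. Zhang and P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, preprint, 2025.
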